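\documentclass[onecolumn,prl]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\epsilon}
\newcommand{\stat}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\prf}{\smallskip\noindent{\em Proof.} }
\newcommand{\fin}{\hfill$\square$\medskip}
\newcommand{\head}[1]{\medskip{\em #1 -- }}

\begin{document}

\title{On the Tracy-Widom threshold of heavy-tailed directed polymers in thin rectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the ground state of a directed polymer in an $mk\times k$ rectangle, with
{\sc iid} weights $\omega$ of zero mean and unit variance. For $m\sim k^\beta$ and every
$\beta>0$, its fluctuations are Tracy-Widom whenever $\PP(|\omega|>s)=o(s^{-\mu})$, where
$\mu=(6\beta+10)/(3\beta+2)$. As $\beta\to0$ this threshold rises to $5$, the value
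predicted for the square. It cannot be improved: if both tails are $O(s^{-\mu})$ and the
upper one is exactly of that order, the fluctuations remain tight on the Tracy-Widom scale,
but the upper tail of every limit law is bounded below by a power. We obtain a Berry-Esseen
bound which, for power-law tails just above the threshold, gives the exact exponent of the
finite size corrections. The proof is a renormalization argument around Brownian last
passage percolation.
\end{abstract}

\maketitle

The Tracy-Widom law \cite{TW} governs two quite different optimization problems: the top
eigenvalue of a random matrix, and the ground state of a directed polymer in the plane
\cite{Joh}. Biroli, Bouchaud and Potters \cite{BBP} pointed out that heavy tails tell them
apart. For matrices they placed the end of the Tracy-Widom class at tail exponent $4$, with
slowly vanishing corrections above this value and a non-universal law at it. That threshold
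is now a theorem \cite{LY}. For polymers their simulations supported the value $5$ given by
Zhang's Flory argument \cite{Zhang}. This argument compares the Tracy-Widom scale with the
largest weight in the corridor explored by the polymer. It assumes that the far more
numerous moderate weights do not change the limit law, and this is the difficult point.

The same question arises in a rectangle of size $n\times n^\alpha$. By coupling each row
with a Brownian motion, Bodineau and Martin \cite{BM} proved Tracy-Widom fluctuations for
$\alpha<\frac67(\frac12-\frac1p)$ when the weights have $p$ moments; see also \cite{BS,MZ}.
This range stops at $3/7$. They also explained why, beyond $3/4$, the coupled optimal paths
should no longer follow each other. Heavy-tailed limits are known for tail exponents below
$2$ \cite{HM} and at vanishing inverse temperature \cite{DeyZ}. The December 2026 version
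of \cite{DZ} reports machine-generated preprints that prove KPZ universality for last
passage percolation with general weights, by characterizing the possible limits. We have
not seen them and do not use them, and we claim no priority for convergence under light
tails. Our purpose is to find the exact tail threshold for every $\alpha<1$, together with
an error bound.

Let $\omega_{j,i}$ be {\sc iid} with zero mean and unit variance. For positive integers
$m,k$, let $T$ be the largest sum of weights along an up-right path from $(0,1)$ to
$(mk,k)$. Let $F_k$ be the distribution function of $k^{1/6}(\lambda_{\max}-2\sqrt k)$ for
a $k\times k$ GUE matrix with entries of unit variance. It converges to the GUE Tracy-Widom
law. Set
\[
\sigma=m^{1/2}k^{1/3},\qquad
\mathsf D=\inf_t\sup_x\big|\PP(T-t\le x\sigma)-F_k(x)\big| .
\]

\stat{Theorem 1} {\em Let $2<p<5$ and $0<\eta<1$. There is $C=C(p,\eta)$ such that, for
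every such weight distribution and all $m,k$,}
\begin{equation}\label{BE}
\mathsf D\le C\big(\Lambda^{1-\eta}+k^{-(5-p)/2000}\big),\qquad
\Lambda=mk^{5/3}\,\EE\min\big(|\omega/\sigma|^2,|\omega/\sigma|^p\big).
\end{equation}

Here $mk^{5/3}$ is the number of sites in the corridor, so $\Lambda$ is the analogue of
Lyapunov's ratio.

\stat{Theorem 2} {\em Fix the weight distribution and $\beta>0$. Let $m\sim k^\beta$,
$\mu=(6\beta+10)/(3\beta+2)$ and $X_k=(T-{\rm median}\,T)/\sigma$.

(a) If $\PP(|\omega|>s)=o(s^{-\mu})$, then $X_k$ converges to the GUE Tracy-Widom law
centred at its median.

(b) Suppose $\PP(|\omega|>s)=O(s^{-\mu})$. Then $X_k$ is tight. If $\PP(\omega>s)$ is not
$o(s^{-\mu})$, the conclusion of (a) fails. If $\PP(\omega>s)\asymp s^{-\mu}$, every
subsequential limit $X$ has $\PP(X\ge x)\ge cx^{-\mu}$ for large $x$.

(c) If $\PP(|\omega|>s)\asymp\PP(\omega>s)\asymp s^{-\mu'}$, with $\mu'-\mu$ positive and
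small enough depending on $\beta$, then $\mathsf D=\sigma^{\mu-\mu'+o(1)}$.}

\medskip
As $\beta$ decreases, $\mu$ sweeps out $(2,5)$. Five moments therefore suffice for all
$\beta>0$, and no smaller number does.

As in \cite{BBP}, the proof rests on an auxiliary problem with a single defect. Here the
defect is one layer of the lattice model inside a Brownian medium of height $t$. Only two
numbers attached to the layer are felt at large distance, and they can be cancelled by a
shift and a tilt of the energy. The remaining effect is essentially $1/t$, so that $t$ such
layers do hardly more harm at scale $t$ than one layer does at its own scale. The idea that
a soft wall acts like a displaced hard wall goes back to scattering theory and to corrected
diffusion approximations \cite{Sieg}. Lemma 9 adapts the exchange argument of Dauvergne and
Zhang \cite{DZ}. Lemma 5 uses Hammond's link between disjoint geodesics and nearly touching
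lines \cite{H2}. Lemma 1 is a bootstrap in the spirit of \cite{GH}.

\head{The renormalization step} A path $\pi=(x_i)$ records its position after each row. Its
width is $|\pi|=\max x_i-\min x_i$ and its weight is $w(\pi)=\sum_iw_i(x_{i-1},x_i)$. Only
steps with $y+1\ge x$ are allowed. In the Brownian medium and in the lattice medium,
respectively,
\[
w_i(x,y)=B_i(y+1)-B_i(x)-2-(y-x),\qquad
w_i(x,y)=m^{-1/2}\!\!\sum_{j=\lfloor mx\rfloor}^{\lfloor my\rfloor+m}\!\!\omega_{j,i}
-2-(y-x)-a-b(y-x).
\]
The $B_i$ are independent standard Brownian motions, and $a,b$ are counterterms to be
chosen. The kernel $\cM(x,y)$ of a slab of rows is the largest weight of a path crossing it
from $x$ to $y$. It is written $\cB$ in the Brownian medium. For $k$ lattice rows,
$\cM(0,0)$ has the law of $T/\sqrt m-(2+a)k$, whatever $b$ is.

At {\em scale} $\ell$ we measure heights in units of $\ell$ rows, positions in units of
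$\ell^{2/3}$ and weights in units of $\ell^{1/3}$. Heights are rounded to whole rows
without comment. A {\em stack} is a slab made of at most ten layers, each Brownian or
lattice. The {\em profile} of $f$ through a stack is $\sup_x[f(x)+\cM(x,y)]$. Profiles
coming from above are defined symmetrically. A path from $x$ to $y$ {\em violates} $(f,g)$
if $f(x)+w(\pi)+g(y)>0$. Let $\Psi(f,g)$ be the probability that no path does, and let
$\Delta=\Psi-\Psi^B$, where $\Psi^B$ refers to a Brownian slab of the same height.

Take a large parameter $K$ and put
\[
A=\log^{20}K,\qquad L=A^7,\qquad R=A^{20}.
\]
A {\em test pair} consists of two functions, bounded above, that equal $-\infty$ outside a
common interval of length $2R$. The {\em distance} of a stack is $\sup|\Delta|$ over test
pairs, at the scale given by its height. Let $e(\ell)$ be the distance of $\ell$ lattice
rows. Let $\lambda(\ell)$ be $\Lambda$ with $k$ replaced by $\ell$, also in $\sigma$. Given
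a bottom scale $\ell_*$, we call $(a,b)$ {\em $\eps$-tuned up to} $\ell$ if $e\le\eps$ on
$[\ell_*,\ell]$ and $|a|,|b|\le\eps$ in the units of scale $\ell_*$.

\stat{Proposition} {\em There is an absolute constant $C_1$ with the following property.
Let $0<\gamma<1$ and $D\ge C_1$. Let $K$ be large in terms of $\gamma,D$, and put
$\eps=K^{-D}$. Suppose that}
\[
\ell_*\ge1/\eps,\qquad\lambda(1)\le\ell_*^{-100},\qquad
\ell_*^2\le\ell_-<\ell_+\le K\ell_-,\qquad
\max_{\ell\le\ell_+}\lambda(\ell)\le K^{-C_1}\eps .
\]
{\em If some counterterms are $\eps$-tuned up to $\ell_-$, then some counterterms are
$K^\gamma\eps$-tuned up to $\ell_+$.}

\medskip
These assumptions are in force until the Proposition is proved. Exponents $C$ are absolute,
may change from line to line, and do not depend on $C_1$, which is fixed last. An error or
a probability is {\em negligible} if it is $O(K^{C-C_1}\eps)$. We omit negligible errors
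and discard negligible events. Exceptional events of the Brownian medium will have
probability smaller than any power of $K$. Statements about functions refer to a window of
length at most $K^C$, over which we take union bounds.

We use the following known facts about the Brownian medium.

(B1) The best total weight of $j$ disjoint paths from $x$ to $y$ is $W_1+\dots+W_j$. As
functions of either endpoint, the lines $W_1\ge W_2\ge\cdots$ are nonintersecting Brownian
motions, up to a common affine function \cite{OY2}. Given the rest, the top lines on an
interval are Brownian bridges conditioned to avoid each other and the next line. They
decrease stochastically when that line or their endpoints are lowered \cite{CH}. For
$x'\ge x$, the value $\cB(x',y)$ is a function of the lines issued from $x$, up to position
$y$ \cite[Prop.~4.1]{DOV}. Since paths cross, $\cB(x',y)-\cB(x,y)$ is nondecreasing in $y$.

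(B2) Before centring and scaling, with $n$ rows and horizontal length $t$, $W_1(t)/\sqrt t$
is distributed as the top GUE eigenvalue. Both tails of $F_n$ are at most
$Ce^{-c|x|^{3/2}}$, and $F_n(-x)\ge ce^{-Cx^3}$ for $0\le x\le cn^{2/3}$ \cite{LR,DOV}. For
$j=1,2$ and $s\le tn^{-1/3}$, the variable $s^{-1/2}[W_j(t+s)-W_j(t)-s\sqrt{n/t}]$ has
tails at most $Ce^{-c|x|^{3/2}}$ \cite{DV}. By chaining \cite[Lemma 2.8]{DOV}, the function
$\cB(x,y)+(y-x)^2/4$ of a unit slab and the gap $\Gamma=W_1-W_2$ vary by at most
$\sqrt s\log^2K$ when either endpoint moves by $s\in[K^{-C},1]$.

(B3) $\PP(\Gamma\le s\,t^{1/2}n^{-1/6})\le s^{3-o(1)}$ as $s\to0$, uniformly in $n\ge1/s$
\cite{H1}.

(B4) Two independent bridges of length $r$, with initial and final gaps $u,u'$, avoid each
other with probability $1-e^{-uu'/r}$. For three bridges with total spreads $u,u'$ the
probability is at most $(uu'/r)^3$. Indeed, write the Karlin-McGregor determinant as a
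Harish-Chandra integral and bound the integrand by its maximum.

(B5) If $f$ is an independent two-sided standard Brownian motion with small drift $b$, then
so are the increments of its profile $f'$. For a unit slab at scale $\ell$,
$\EE[f'(0)-f(0)]=v(b):=b^2/(1+b\ell^{-1/3})$. Moreover
$f(x)=\inf_y[f'(y)-\tilde\cB(x,y)]$, where $\tilde\cB$ is a Brownian kernel independent of
the increments of $f'$. This is Burke's theorem \cite{OY1}, applied row by row, together
with the inversion of Pitman's transform.

We also need a microscopic coupling. Cut each row into segments of $m$ sites. Truncate the
steps $\omega/\sqrt m$ at $1$; the remainder has total variance at most $\lambda(1)$.
Sakhanenko's inequality \cite{Sak} couples partial sums of independent centred variables
with Gaussian ones, so that the $p$th moment of the maximal error is at most $C$ times the
sum of the $p$th moments. Jensen's inequality gives $m^{1-p/2}\le C\lambda(1)$. So the
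segments can be coupled independently with Brownian segments, with maximal error $\zeta$,
single steps included, satisfying
\begin{equation}\label{kmt}
\EE\zeta\le C\lambda(1)^{1/5}\le C\ell_*^{-20},\qquad\hbox{and also}\quad 1/m\le\eps^{60}.
\end{equation}

\head{A priori estimates} Put $\phi(\nu)=(1+1/\log K)\nu^2-|\nu|$. At scale $\ell$, let
$Z\ge0$ be the least number such that
\begin{equation}\label{tame}
\cM(x,y)+\nu(y-x)\le Z+s\phi(\nu),\qquad \cM(x,x+2\nu s)\ge-Z-s\phi(\nu)
\end{equation}
for all $|\nu|\le K$, all $x$ in a given unit interval, all $y$, and all sub-slabs, of any
height $s\le1$, of a given unit slab. Write $\|Z\|=\inf\{z:\EE e^{Z/z}\le2\}$. To
{\em truncate} means to set to zero the weights that exceed $1$ in absolute value, in the
units of the scale.

\stat{Lemma 1} {\em The Brownian medium has $\|Z\|\le A$ for $\ell\ge K^{10}$. So does the
truncated lattice medium, if $\ell_*\le\ell\le\ell_+$ and $(a,b)$ is $K\eps$-tuned up to
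$\ell/A$. In that case, outside a negligible event, any given untruncated stack satisfies
(\ref{tame}) with $Z\le A^2$ for $|\nu|\le K/2$, and its paths reaching a distance
$d\ge K^4$ have weight at most $-Kd/4$.}

\prf We make two remarks. First, suppose that (\ref{tame}) is known for slopes twice as
large as required, up to an error $Cd/K^4$, where $d$ is the distance reached by the path.
This error is harmless. It is bounded if $d\le K^4$. Otherwise, using the extreme slope up
to the farthest point gains $Kd/2-CK^2$. The same gain shows that the optimal paths in the
lower bound have $d\le C(K+Z)$.

Second, suppose that unit intervals carry independent masses $\zeta\ge0$ with
$\EE e^{c\zeta}\le1+K^{-5}$. By Doob's inequality, the mass within distance $d$ is at most
$Z'+d/K^4$ for all $d$, where $\|Z'\|\le C$.

The last assertion of the lemma follows from the others. The discarded weights have mean
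mass at most $\lambda(\ell)$ per unit length. By the maximal inequality, outside a
negligible event their mass within any distance $d$ is less than $d/K^4$. The exponential
tails give $Z\le A^{3/2}+d/K^4$ at distance $d$. Now add (\ref{tame}) over the layers and
use the first remark.

We prove by induction that $\|Z\|\le A$. For Brownian scales in $[K^{10},AK^{10}]$, (B2)
and a union bound give $\|Z\|\le C\log K$, even for slopes up to $4K$. For the induction
step, cut the slab into $A$ layers and use the units and truncation of scale $\ell/A$. The
function required at scale $\ell$ becomes
$\phi_+(\nu)=\phi(\nu)+(1-A^{-1/3})|\nu|$. Let $Z_{i,x}$ be the constant of layer $i$ at
$x\in\mathbb Z$, and let $Z_i=\sup_x(Z_{i,x}-|x|/K^7)$. Then $\|Z_i\|\le CA\log K$.

Call the layer good if $Z_i\le A^2$ and if, for $|x|\le K^7$ and $|y-x|\le A^4$, the
quantity $\cM(x,y)+(y-x)^2/4$ is at most $C\log^2K$, and is at least $-C\log^2K$ at integer
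pairs. On a unit square the parabola equals some $f(x)+g(y)$ up to $O(1)$, so these are
events of test pairs. Truncation does not affect them, by the preceding paragraphs. By (B2)
and tuning, a layer is bad with probability at most $K^{-1}$.

For full crossings of a good layer, (\ref{tame}) holds with $Z+\phi$ replaced by
$C\log^2K+\phi_+$, the lower bound being restricted to integer endpoints. For
$|\nu|\ge A^3$ this is because $\phi_+-\phi\ge A^2$. For smaller $\nu$ it follows from
goodness, and from the slope $\pm2A^3$ when $|y-x|>A^4$. We sum over the layers, using
$Z_i$ for the bad ones and for the first two and last two. For the lower bound we follow
the straight line and round its inner crossing points to integers. This costs $O(1)$ per
layer, since $\phi_+''\le3$. Distant paths are handled by the first remark, using $Z_i$ in
every layer. The new constant is thus at most
\[
CA^{-1/3}\Big(A\log^2K+\max_iZ_i+\sum_{i\ {\rm bad}}Z_i\Big).
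\]
The layers are independent, and
$\EE\exp(Z_i1_{\rm bad}/2\|Z_i\|)\le1+\sqrt{2/K}$ by Cauchy-Schwarz. The norm of this
expression is therefore at most $CA^{2/3}\log^2K\le A^{5/6}$, for slopes up to $4K$. The
weights restored by the change of truncation are at most $1$ and have mean mass at most
$A^2\lambda(\ell)$ per unit length. The two remarks take care of them.

It remains to start the lattice induction on $[\ell_*,A\ell_*]$. Compare with the Brownian
medium through (\ref{kmt}). After truncation, $\|\zeta\|\le C\ell^{1/3}$ by Bernstein's
inequality. Hence $\EE\exp(c\zeta/\ell^{1/3})\le1+C\ell_*^{-10}$, and the two remarks apply
again. The counterterms contribute at most $1+d/K^4$.\fin

From now on only scales covered by Lemma 1 occur. A function is {\em regular} at a scale
if $|h(x)-h(y)|\le A^3(1+|x-y|)$ in the units of that scale. Apply (\ref{tame}) with slope
$\pm2A^3$ between the two extreme points of a path, and with slope $0$ elsewhere. For
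regular $g$ we get
\begin{equation}\label{loc}
w(\pi)+g(y)\le g(x)+L-|\pi|,\qquad \cM(x,x)\ge-L .
\end{equation}
The mirror statement holds for regular $f$.

\stat{Lemma 2} {\em If $|f|\le\chi^2$ at scale $t$, where $A\le\chi\le\sqrt K$, then its
profile through a stack of height $t$ is regular at all scales between $\ell_*$ and
$t/\chi^4$.}

\prf Let $h$ be within $\alpha$ of a $\nu$-Lipschitz function, and put
$z=A+\nu+\sqrt{2\alpha}$. The maximizer in $\bar h(y)=\sup_x[h(x)-(x-y)^2/4]$ has
$|x-y|\le2z$, as one sees by comparing with $x=y\pm2\nu$. So $\bar h$ is $z$-Lipschitz. By
(\ref{tame}), the profile of $h$ through a unit slab is within $CA^2+Cz^2/\log K$ of
$\bar h$. In the units of half the scale, its parameter is at most
$2^{-1/3}z+o(z)+CA\le0.8z+CA$. Apply this to consecutive slabs of heights $t/2,t/4,\dots$,
the last two being equal. After $4\log_2\chi$ halvings, $z\le CA$.\fin

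Given a test pair, we may assume $\sup f=\sup g\le R^3$. Otherwise (\ref{tame}) forces a
violation in every stack. We may then raise both functions to at least $-R^4$ on
$|x|\le K$. This creates no violation, and violating paths stay in $|x|\le R^4$. We always
prepare test pairs in this way, so that Lemma 2 applies on $|x|\le K/2$.

The next lemma passes from test pairs to wide data. Let $\cN(H)$ be zero if $\sup H>L$.
Otherwise let it be the number of unit cells on which $H>-L$ somewhere.

\stat{Lemma 3} {\em If a stack has distance $e\le1/10$ and one of $f,g$ is regular, then
$|\Delta(f,g)|\le A^Ce\,\cN(f+g)$.}

\prf Let $g$ be regular. If $\sup(f+g)>L$, both media have a violation. Otherwise, by
(\ref{loc}), violating paths start where $f+g>-L$ and have width at most $2L$. Cut the
window into intervals of length $5L$. Let $X_l$ indicate that no such path starts in the
$l$th interval. This sequence is $1$-dependent in both media.

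For $i\le j$ put $P_{ij}=\EE\prod_{i<l<j}X_l$ and
$Q_{ij}=(-1)^{j-i}\EE\prod_{i<l<j}(1-X_l)$. These triangular matrices are inverse to each
other (compare \cite{BDF}): inserting $X_l+(1-X_l)$ makes $\sum_lP_{il}Q_{lj}$ telescope.
Therefore
\[
P-P^B=P(Q^B-Q)P^B,\qquad Q-Q^B=Q(P^B-P)Q^B,
\]
and all entries of $P,Q,P^B,Q^B$ are bounded by one. For $j-i\le10A$, the entry $P_{ij}$ is
$\Psi$ of a test pair. So $|P-P^B|_{ij}\le e$ and $|Q-Q^B|_{ij}\le CA^2e$ in this range.

If more than $A$ indices have $\EE X_l\le1/2$ in the Brownian medium, then $\Psi$ and
$\Psi^B$ are both negligible. If not, $Q_{ij}$ and $Q^B_{ij}$ are negligible for $j-i>10A$.
They vanish when an intermediate interval has $f+g\le-L$ throughout. The first identity now
gives the result.\fin

\stat{Lemma 4} {\em (a) Let $A\le S\le A^C$. Let $Y=\sup_\pi[\varphi(\pi)+w(\pi)]$, over a
fixed family of paths crossing a unit Brownian slab with endpoints in $[-S,S]$. Suppose
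that $\varphi\le S$ is deterministic and that $Y\ge-S$ outside a negligible event. Then on
$[-S,\infty)$ the density of $Y$ and its variation are at most $S^C$, and
$\PP(Y>u-S^{-C})\le2\PP(Y>u)$ for all $u$. Two such variables differing by at most
$\vartheta$ are within $S^C\sqrt\vartheta$ in total variation.

(b) Let $1\le\theta\le A^C$. Let $g$ be the profile through a Brownian slab of height
$s=(A\theta)^C$ of data regular at scale $s$. For any $h$ independent of that slab, the
points where $h+g\ge\sup(h+g)-\theta$ meet at most $(A\theta)^C$ unit cells.}

\prf (a) Cover the pairs of endpoints by squares of side $S^{-6}$, and add a slab of height
$S^{-9}$ at each end. By (B2), except with probability $e^{-cS^6}$, a fixed point beyond
each added slab is joined to the whole corresponding side of a square with weight at least
$-S$. The passage value between these two points is below $-5S$ with probability at least
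$e^{-CS^3}$. So $\cB\le-3S$ on the square with probability at least $e^{-CS^3}$. The FKG
inequality gives $\PP(Y\le-S-1)\ge e^{-S^C}$.

Write $\PP(Y\le u)=\Phi(G(u))$, with $\Phi$ the Gaussian distribution function. By
Ehrhard's inequality \cite{Ehr}, $G$ is concave. Since $G(-S-1)\ge-S^C$ and $G(-S)\le0$,
its derivative is decreasing and at most $S^C$ on $[-S,\infty)$. This gives the bounds on
the density. It also gives the tail ratio, because tails with $G\ge A$ are negligible. For
the last claim, convolve both laws with the uniform law on $[0,\sqrt\vartheta]$.

(b) Use the units of scale $s$. Let $Y_j$ be the supremum of $h+g$ over the $j$th cell. By
(\ref{loc}) we may restrict to paths of width $2L$. The $Y_j$ are then independent within
each residue class modulo $5L$. After subtracting a constant, each satisfies (a) with
$S=A^{11}$. Fix a level $u$ and a class. If $\sum_j\PP(Y_j>u)\ge A$, some $Y_j$ exceeds
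$u$. Otherwise $\sum_j\PP(Y_j>u-S^{-C})\le3A$, and at most $A^2$ of the $Y_j$ exceed
$u-S^{-C}$. The supremum lies in an interval of length $2L$ determined by the data. Take a
union bound over levels spaced by $S^{-C}/2$, and choose $s$ so that
$\theta s^{-1/3}\le S^{-C}/2$.\fin

We next show that nearby optimal points usually all see the same profile. Let $\cB$ be a
Brownian slab of height at least $r^{3/2}$, where $r$ is a positive power of $K$. Put
$g_z=\cB(\cdot,z)$, and let $h$ be regular and independent of $\cB$. Work in a window on
which $\cB$ and $\Gamma$ vary by at most $A$ over unit squares. Call $x$
{\em $\theta$-optimal} for $z$ if $h+g_z\le(h+g_z)(x)+\theta$ on this window, which is
assumed to contain $[x-r,x+r]$. A {\em $\theta$-branching} is a pair of integers $(x,z)$
such that $x$ is $\theta$-optimal for $z$ and $\Gamma(x,z)\le\theta$.

\stat{Lemma 5} {\em (a) Suppose that there is no $\theta$-branching. Let $I$ be an interval
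with $A^4(|I|+1)+\theta_0\le\theta$. Consider the $z$ for which some point of $I$ is
$\theta_0$-optimal, together with their integer neighbours. For all of them, $g_z$ is the
same function on $I$ up to a constant, and $\Gamma(\cdot,z)\ge\theta/2$ on $I$.

(b) Let $h$ be a profile through a Brownian slab, whose optimal path to $x$ starts in a
deterministic interval $[p_-,p_+]$. Suppose that, outside a negligible event, the top lines
from $p_\pm$ and the top two lines from $z$ vary by at most $\theta\sqrt r$ on $[x-r,x+r]$,
with $\theta\ge2$. Then $(x,z)$ is a $\theta$-branching with probability at most
$\theta^Cr^{-7/2+o(1)}$. Only optimality on $[x-r,x+r]$ is needed here.}

\prf (a) Let $z_1<z_2$ be two such points. By regularity, every integer within distance $1$
of $I$ is $\theta$-optimal for $\lfloor z_1\rfloor$ and $\lceil z_2\rceil$. By the
monotonicity in (B1), it is also $\theta$-optimal for all $z$ in between. Hence
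$\Gamma\ge\theta/2$ on $I\times[\lfloor z_1\rfloor,\lceil z_2\rceil]$.

Suppose a mixed difference $\cB(x,z)+\cB(x',z')-\cB(x,z')-\cB(x',z)$, with $x<x'$ and
$z<z'$, were positive in this region. The geodesics from $x$ to $z$ and from $x'$ to $z'$
would then be disjoint. By subdivision, the same would hold for rectangles shrinking to a
point. In the limit two disjoint paths would both be optimal, so $\Gamma$ would vanish at
that point. Thus all mixed differences are zero.

(b) By (B1), optimality forces the increments of $W_1+\cB(p_-,\cdot)$ from $x$ to stay
below $\theta$ on $[x,x+r]$. Here $W_1=g_z$, and $\cB(p_\pm,\cdot)$ refers to the lower
slab. It also forces the mirror event, with $p_+$, on $[x-r,x]$.

Condition on the lines from $z$ and from $p_-$, except for the top two from $z$ and the top
one from $p_-$ on $(x,x+r)$. By (B1), this determines the mirror event and the gap at $x$.
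Suppose the gap is at most $\theta$. Remove the lower lines and lower the endpoints to
their extreme allowed values. The probability of the event on the right is then at most a
ratio. The numerator is the probability that three bridges, with spreads $C\theta$ and
$C\theta\sqrt r$, avoid each other. The denominator is the same for two bridges with gaps
$\theta$ and $2\theta\sqrt r$. By (B4) the ratio is at most $\theta^C/r$. The lines from
$z$ and $p_+$ give the same bound on the left. By (B3) the gap costs
$\theta^Cr^{-3/2+o(1)}$.\fin

\head{The auxiliary problem} Take $\ell_-$ as the unit scale. Let $\rho(t)$ be the distance
of a stack of height $t$ which is Brownian except for one lattice layer of unit height in
its middle. We shall adjust the counterterms so that $\rho(t)$ is nearly $\eps/t$.

Let $f,g$ be independent standard Brownian motions. Then $H=f+g$ and $G=f-g$ are
independent and have variance $2$. An {\em excursion} runs from a time when $H$, coming
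from $-3L$, first reaches $-2L$, until its next return to $-3L$. Let $\mathsf t$ be its
duration and $\mathsf d$ the increment of $G$ over it. Place the excursion at the origin and
define its weight $\psi$ as follows. If $\mathsf t>AL^2$ or $\max H>L$, then $\psi=0$.
Otherwise $\psi$ is the probability that all paths across the unit layer that stay in
$[0,\mathsf t]$ have $f+w+g\le U$, where $U$ is independent and uniform on $[0,\eps^{10}]$.
Define $\psi^B$ in the same way for a Brownian layer.

Outside a negligible event, an excursion staying below $L$ has $\mathsf t\le AL^2$, and $H$
needs time at least $L^2/A^3\gg L$ to move by $L$. By (\ref{loc}), violating paths therefore
lie well inside excursions, and different excursions see independent weights. The lattice
medium is invariant under translations by a mesh smaller than $\eps^{60}$. It follows that
the product of the weights $\psi$ lies between $\Psi(f+\eps^9,g)$ and $\Psi(f-\eps^9,g)$.

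\stat{Lemma 6} {\em The counterterms can be changed by at most $A^C\eps$, in the units of
scale $\ell_-$, so that}
\begin{equation}\label{match}
\EE[\psi-\psi^B]=\EE[(\psi-\psi^B)\,\mathsf d]=0 .
\end{equation}
{\em They are then $A^C\eps$-tuned up to $\ell_-$, and $|\psi-\psi^B|\le A^C\eps$ for
regular excursions.}

\prf Changing the counterterms by $(a,b)$ amounts to replacing $f,g$ by $f+bx-a$ and
$g-bx$. So the last sentence follows from Lemmas 4(a) and 3.

Let $q(a,b)$ be the mean weight for a Brownian layer with counterterms $(a,b)$. Note that
$q\le3/4$. By the Cameron-Martin formula, $\partial_bq$ is the mean of the weight times
$\mathsf d$, and $|\partial_b^2q|\le A^C$.

To compute $q$, let $f(0)=g(0)=0$ and let $f'$ be the profile of $f$ through this layer.
Let $Y$ be the maximum of $f'+g$ up to an independent exponential time of rate $\kappa^2$,
where $\kappa=\eps^{10}$. By (B5), $\EE Y=v(b)-a+1/\kappa$. On the other hand, let $z$ be
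the probability of a violation before that time, starting from the beginning of an
excursion. Then $z=1-q+qe^{-\kappa L}z+O(A^C\kappa^2)$. For $u\ge3L$ we have
$\PP(Y>u)=ze^{-\kappa(u-2L)}$, up to a shift of $u$ by $\eps^{10}$. For $|u|\le3L$ we have
$\PP(Y\le u)=O(\kappa L)$. Integrating,
\[
\EE Y=\frac1\kappa+2L-\frac{Lq}{1-q}+O(\eps^9),\qquad\hbox{whence}\quad
q=\frac{2L+a-v(b)}{3L+a-v(b)}+O(\eps^9).
\]
The bound on $\partial_b^2q$ lets us differentiate this in $b$, with error $O(\eps^4)$.

By Lemma 3, the lattice weight with changed counterterms differs from the weight of this
Brownian layer by at most $A^C\eps$. For $|a|,|b|\le K\eps$, the two expectations in
(\ref{match}) therefore equal $(a,-2b)/9L+O(A^C\eps)$. They are continuous in $(a,b)$
because of $U$. Brouwer's theorem gives a zero of the required size.\fin

We keep these counterterms from now on. Put $M=K^{\gamma/C_2}$, where $C_2$ is a large
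absolute constant. At scale $t\ge M$, let $J$ be an interval of length at most $A^C$ and let
$J^+$ be its $10L$-neighbourhood. Define $\Delta_J$ for the auxiliary stack by counting only
the paths that enter the middle layer in $J$. Call $(f,g)$ {\em isolated} if both functions
are regular on $J^+$, $|f+g|\le A^C$ there, and $f+g\le-10L$ within distance $9L$ of the
ends of $J$. For regular pairs, $\Delta_J$ depends only on the restrictions to $J^+$, by
(\ref{loc}).

\stat{Lemma 7} {\em For independent standard Brownian motions $f,g$, at scale $t$,}
\[
\int\EE\big[\,|\Delta_J(f+u,g)|\,;\ (f+u,g)\hbox{ isolated}\,\big]\,du\le A^C\eps/t .
\]

\prf Return to the units of the lattice layer and put $r_*=t^{2/3}$. The bound to be proved
becomes $A^C\eps/r_*$. Absorb $u$ into $f$, and let $f',g'$ be the profiles on the two faces
of the layer. By (B5), $H=f'+g'$ and $G=f'-g'$ are independent Brownian motions, and the
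height of $H$ is distributed according to Lebesgue measure. The data $f,g$ are recovered
from $f',g'$ and two independent dual kernels by taking infima.

Let $\Theta(f,g)$ be the sign of $\Delta_J$ for isolated pairs, and zero otherwise. When
$\Theta\ne0$, (\ref{loc}) gives $H<-3L$ within distance $2r_*$ of the ends of $J$. The
shifts by $\eps^9$ integrate to a negligible error. So we must bound the integral of
\[
\Theta\sum_j\Big(\prod_{i<j}\psi_i\Big)(\psi_j-\psi_j^B)\Big(\prod_{i>j}\psi_i^B\Big),
\]
where the indices run over excursions starting in $J$. We may insert the condition that
$H<-3L$ at the left end of $J$. We may also keep only the $j$ starting at least $2r_*$ from
both ends. Nonzero products then require $H\le L$ within distance $r_*$ of excursion $j$.

There are $A^Cr_*$ unit cells in which this excursion may start, and at most one excursion
starts in each. Take the cell to be $[0,1]$. The pasts with $H\le L$ on $[-r_*,0]$ and
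$H(0)\ge-3L$ have measure at most $A^Cr_*^{-1/2}$. It is therefore enough to bound the
conditional expectation of the $j$th term, given a typical past, by $A^C\eps\,r_*^{-3/2}$.

For dyadic $r$ between $r_0\asymp A^{20}$ and $r_*$, define $\Theta_r$ like $\Theta$, but
with the infima restricted to $|y|\ge r$. It does not depend on the values of $f',g'$ in
$(-r,r)$. Write
\[
\Theta=(\Theta-\Theta_{r_0})+\sum_{r<r_*}(\Theta_r-\Theta_{2r})+\Theta_{r_*}.
\]
If $\Theta_r\ne\Theta_{2r}$, some infimum is attained in $[-2r,2r]$, say one for $f$. Let
$p$ be the left end of $J^+$. By (B1) and (B2), on $[2r,r_*]$ the increments of $f'$ from
$2r$ stay above those of $\tilde\cB(p,\cdot)$, up to $A^C\sqrt r$. Since $H\le L$, they also
stay below those of $-g'$, up to $A^C\sqrt r$. The line $\tilde\cB(p,\cdot)$ dominates a
Brownian bridge. By (B4), given typical paths on $[-2r,2r]$,
\begin{equation}\label{three}
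\PP\big(\Theta_r\ne\Theta_{2r},\ H\le L\hbox{ on }[2r,r_*]\big)\le A^C(r/r_*)^{3/2}.
\end{equation}
The same argument and $|\psi-\psi^B|\le A^C\eps$ settle the term $\Theta-\Theta_{r_0}$.

For the other terms we use (\ref{match}). After excursion $j$, the increments of $(H,G)$
are independent of it. Let $\mathsf h$ be the further time that $H$ takes to reach
$-\sqrt r/A$. Let $\Pi$ be the product of the weights collected meanwhile. Gambler's ruin
gives $\EE\Pi\le A^Cr^{-1/2}$. The event $\Pi>0$, $\mathsf h>r/2$ is negligible.

Put $s=r/A^4$, so that $s\ge2\mathsf t$, and let the process run for a further time
$s-\mathsf t$. Outside a negligible event, no excursion starts during this stretch. It ends
before $r$, at a time that does not depend on excursion $j$. Let $V$ be the conditional
expectation of the remaining weights times $\Theta_r-\Theta_{2r}$, or times $\Theta_{r_*}$
when $r=r_*$. Given the past, $V$ is a function of this time and of the value of $(H,G)$
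then. By (\ref{three}), $|V|\le A^C(r/r_*)^{3/2}$ for all typical values.

Excursion $j$ now enters only through the factor $\psi_j-\psi^B_j$ and through the Gaussian
kernel of the stretch. This kernel satisfies
\[
\big\|p_{s-\mathsf t}(\cdot-(0,\mathsf d))-p_s+\mathsf d\,\partial_2p_s\big\|_{L^1}
\le C(\mathsf t+\mathsf d^2)/s .
\]
The terms $p_s$ and $\mathsf d\,\partial_2p_s$ are cancelled by (\ref{match}). What is left
is at most
\[
A^C\eps\cdot r^{-1}\cdot r^{-1/2}\cdot(r/r_*)^{3/2}=A^C\eps\,r_*^{-3/2}.
\]
There are fewer than $A$ values of $r$.\fin

\stat{Lemma 8} {\em $\rho(t)\le M^C\eps/t$ for $M\le t\le K$.}

\prf For $t\le M^2$, condition on the profiles at the lattice layer and use Lemmas 2 and 3.
It then suffices to prove
\begin{equation}\label{rec}
\rho(Mt)\le M^C\eps/t+K^{o(1)}\rho(t)/M,
\end{equation}
since this is iterated a bounded number of times.

Take a test pair $(f_0,g_0)$ at scale $Mt$. Let $h,g$ be its profiles on the faces of the
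central stack of height $t$, and use the units of scale $t$. Both profiles are regular. We
may assume $\sup(h+g)\le L$. By Lemma 4(b), the set $\{h+g>-10L\}$ meets at most $A^C$
cells. Let $J$ run over the components of its $20L$-neighbourhood, with endpoints rounded
inwards to integers. The pair $(h,g)$ is isolated on each of them, and $\Psi,\Psi^B$
factorize over them. Therefore
\[
|\Delta(h,g)|\le\sum_J|\Delta_J(h,g)|\le A^C\rho(t),
\]
where the last step is Lemma 3.

Apply Lemma 5 to each outer slab, with $r=(M/3)^{2/3}$ and with $\theta$ a sufficiently
large power of $A$. There are $A^Cr^2$ pairs of integers to consider. A branching thus
occurs with probability at most $K^{o(1)}r^{-3/2}$. This gives the second term of
(\ref{rec}).

Suppose there is no branching. Let $I\supset J^+$ be a concentric interval whose length is
a large power of $A$. Every $x\in I$ is $A^4|I|$-optimal for the endpoint of its own optimal
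path to $g_0$. By Lemma 5(a), $g$ agrees on $I$, up to a constant, with the top line from an
integer $z'$. Likewise $h$ agrees with the top line $W_1$ from an integer $z$. Both gaps
exceed $\theta/2$ on $I$. Let $x_0$ be the left end of $I$, and take for $z$ the integer
part of the optimal starting point for $x_0$. Then on $I$
\[
h=h_0+W_1-W_1(x_0),\qquad h_0=\sup_{p\ge z}[f_0(p)+\cB(p,x_0)].
\]
By (B1), $h_0$ is determined by the lines from $z$ up to position $x_0$.

Fix one of the $M^C$ possible triples $(J,z,z')$. Condition on the lines from $z$, except
for $W_1$ inside $I$. The gap is large at both ends and $W_2$ is regular. So $W_1$ is a
Brownian bridge conditioned on an event of probability at least $1/2$. Its total increment
is at most $A\sqrt{|I|}$. If $|I|$ is a large enough power of $A$, the Gaussian formula
shows that $h_0+W_1-W_1(x_0)$ on $J^+$ has a bounded density on regular paths, with respect
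to Wiener measure with a Lebesgue height. The same holds, independently, for the increments
of the top line from $z'$. Lemma 7 bounds the contribution of the triple by $A^C\eps/t$.\fin

\head{Back to the full medium} Lemma 8 needs Brownian surroundings, whereas a layer of the
lattice medium rests on other lattice layers. A very thin Brownian slab underneath it turns
out to be enough. Put $\delta=K^{-3}$, still with $\ell_-$ as the unit scale.

\stat{Lemma 9} {\em Let $M^3\le n\le K$, and take a test function at scale $n$. Let $h$ be
its profile through a Brownian layer of height $n/M$, then a lattice layer of height between
$1/2$ and $n$, then a Brownian layer of height $\delta$. On $[-K,K]$, the law of $h$ is
within $K^{-4}$ in total variation of its law in a purely Brownian medium.}

\prf Let $\tau=K^{-C_0}$, where $C_0$ is a large absolute constant. In this proof, exponents
$C$ do not depend on $C_0$, while $C'$ may.

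We first compare the profiles on $[-2K,2K]$ halfway through the top layer. Replace the
lattice layer by a Brownian one, from the top down, in slabs of height about $\tau$. At each
step, work at scale $\tau$. Condition on the regular profile $h$ below the slab and on the
Brownian medium above it.

Take $\theta$ a large power of $A$ and $r=(\delta/2\tau)^{2/3}$. There are $K^Cr^2$ pairs
$(x,z)$ to consider. If the medium below were Brownian, Lemma 5(b), used with $K^C$ in place
of $\theta$, would bound the probability of a $\theta$-branching by $K^C\tau$. This bound
persists for the true $h$. To see this, fix the upper medium. Optimality of $x$ on
$[x-r,x+r]$ implies, for one of $K^{C'}$ levels $u\in\theta\mathbb Z$, that $h+g_z\le
u+2\theta$ on this interval and $(h+g_z)(x)>u$. At most three of these events occur, and
each implies $2\theta$-optimality. The probability of each is a difference of two values of
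$\Psi$. Making the lower medium Brownian, slab by slab, changes it by at most $K^{C'}\eps$,
by Lemmas 2 and 3.

By (\ref{loc}), only points that are $3L$-optimal for some $z$ affect the output. Group
these points into clusters by linking those at distance at most $5L$. Suppose there is no
branching. Then no cluster is longer than a fixed power of $A$. Otherwise Lemma 5(a),
applied to a stretch of that length, would make all its points $7L$-optimal for a single
integer $z$, contradicting Lemma 4(b). By Lemma 5(a) again, each cluster $I$ sees a single
upper profile $g_I$. The output therefore has the form
\begin{equation}\label{out}
z\mapsto\max_I\,[Y_I+c_I(z)],\qquad
Y_I=\sup_{y\in I,\ |\pi|\le2L}\,[h(x)+w(\pi)+g_I(y)],
\end{equation}
with $c_I(z)\in[-\infty,\infty)$ fixed by the conditioning. The $Y_I$ are independent. By
Lemma 3, their distribution functions in the two media differ by at most $A^C\eps$. Each
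lies in an interval of length $2L$. They can thus be coupled with mean error $A^C\eps$.

If there is a branching, the two outputs still differ by at most $2L$, by (\ref{loc}).
Return to the unit scale and add up the at most $K/\tau$ steps. We obtain a coupling in
which the uniform distance between the outputs, capped at one, has mean at most
\[
(K/\tau)\cdot K^C\tau\cdot\tau^{1/3}+K^{C'}\eps\le K^C\tau^{1/3}.
\]

Except with probability $K^C\tau^{1/6}$, the two profiles now differ by at most
$\tau^{1/6}$. Pass both through the upper half of the top layer, and single out its first
slab of height $\tau_1=\tau^{1/100}$. Except with probability $K^C\tau_1$, there is no
branching at this scale for the Brownian profile. Both outputs then have the form
(\ref{out}), with the same clusters and the same $c_I$. There are at most
$CK\tau_1^{-2/3}$ clusters. By Lemma 4(a), each contributes at most $A^C\tau^{1/14}$ to the
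total variation. The sum of all errors is at most $K^C\tau^{1/100}$, which is less than
$K^{-4}$ for large $C_0$.\fin

\noindent{\em Proof of the Proposition.} Use the counterterms of Lemma 6, and measure
heights in units of $\ell_-$. We show by induction on $n\le\ell_+/\ell_-$ that
$e(n)\le M^C\eps$. This is at most $K^\gamma\eps$ when $C_2$ is large. The induction
hypothesis makes Lemma 1 available up to scale $n$. Fix a test pair at that scale.

If $n\le M^3$, replace slabs of height about $1/M$ one at a time. Each has a regular profile
on at least one face, by Lemma 2. Lemma 3 gives a total cost $M^C\eps$.

Let $n>M^3$. In each of the cases below, replacing a lattice slab of height $s$ by a
Brownian one changes $\Psi$ by at most
\begin{equation}\label{one}
A^Ce(s)\,(s/n)^{1/3}.
\end{equation}
Indeed, let $h,g$ be the profiles on its faces, one of which is regular at scale $s$.
Lemma 3 bounds the change by $A^Ce(s)\,\EE\cN(h+g)$. Now $\EE\cN$ is the sum over cells $c$
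of $\PP(h+g\le L)-\PP(h+g\le L-2L1_c)$. These are values of $\Psi$ for the stack with the
slab removed and a bounded function inserted in its place. Making all the remaining layers
Brownian changes the sum by at most $K^C\eps$, by Lemmas 2 and 3. In the Brownian medium,
Lemma 4(b) gives $\cN\le A^C$. Lemma 4(a) at scale $n$ gives
$\PP(\cN>0)\le A^C(s/n)^{1/3}$. This proves (\ref{one}).

First replace the bottom and top slabs of height $n/M$. By (\ref{one}) this costs at most
$e(n/M)/2$. Then work from the top down. To replace the highest remaining unit layer, first
replace the slab of height $\delta$ just below it. By (\ref{one}), all these thin slabs
together cost at most $\eps$.

For the unit layer itself, only paths starting in $[-K,K]$ matter. The upper profile is
regular, so Lemma 3 gives $|\Delta|\le K^2\eps$ whatever the lower profile is. By Lemma 9,
we may therefore compute the cost as if everything below were Brownian, with error
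$CK^{-2}\eps$. This is the auxiliary problem. Apply Lemma 3 to the stack of height
$t=n/M^2$ centred on the layer. Since $\cN\le M^2$ at that scale, Lemma 8 bounds the cost by
$M^C\rho(t)\le M^C\eps/n$.

Stop when the remaining lattice height lies between $1$ and $3$. Replace this remainder in
three pieces, at cost $A^C\eps$ by (\ref{one}). Altogether
$e(n)\le e(n/M)/2+M^C\eps$, which closes the induction.\fin

\noindent{\em Proof of Theorem 1.} We may assume that $\eta\le1/2$, that $k$ is large and
that $\Lambda$ is small. Put $\gamma=(5-p)/900$ and $D=(C_1+2)/\eta$. Directly from the
definition,
\begin{equation}\label{lam}
\lambda(\ell)\le\Lambda\,(\ell/k)^{(5-p)/3}\qquad(\ell\le k).
\end{equation}
Let $\eps_*$ be any sufficiently small number with
$\eps_*\ge\Lambda^{1/(1+\eta)}+k^{-\gamma}$. Define $\eps(\ell)=\eps_*(\ell/k)^\gamma$ and
$\ell_*=\lceil k^{2\gamma}\rceil$. Then $\ell_*\ge1/\eps(\ell)$,
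$\lambda(1)\le\ell_*^{-100}$ and $\lambda(\ell)\le\eps(\ell)^{1+\eta}$. Set
\[
\ell_0=\ell_*^2,\qquad K_j=\eps(\ell_j)^{-1/D},\qquad \ell_{j+1}=\min(k,K_j\ell_j).
\]

Zero counterterms are $\eps(\ell_0)$-tuned up to $\ell_0$. Indeed, at these scales the paths
of a test pair can visit only $C\ell_*^4$ segments. By (\ref{kmt}), the total coupling error
exceeds $\ell_*^{-7}$ with probability at most $\ell_*^{-7}$, and Lemma 4(a) applies.

Our choice of $D$ gives $\lambda(\ell)\le K_j^{-C_1}\eps(\ell_j)$ for $\ell\le\ell_{j+1}$.
So the Proposition carries the tuning from $\ell_j$ to $\ell_{j+1}$, with error
$K_j^\gamma\eps(\ell_j)$. This equals $\eps(\ell_{j+1})$, except at the last step, where it
is at most $\eps_*^{1-\eta}$. The class of test pairs only shrinks as $K_j$ decreases. Hence
$e(k)\le\eps_*^{1-\eta}$. Test pairs supported at the origin give
$\mathsf D\le\eps_*^{1-\eta}$. Take $\eps_*$ as small as allowed and rename $\eta$.\fin

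\head{The threshold and the marginal case} We now prove Theorem 2. The exponent $\mu$ is
chosen so that $mk^{5/3}\sim\sigma^\mu$. Fix $p\in(\mu,5)$. Integration by parts gives
$\Lambda\to0$ in case (a), $\Lambda=O(1)$ in case (b), and
$\Lambda\asymp\sigma^{\mu-\mu'}$ in case (c). Theorem 1 yields (a) and the upper bound in
(c).

For the rest we only use that $\Lambda$ is bounded, and constants may now depend on the
law. Choose for $\eps_*$ a small constant. By (\ref{lam}), there is a fixed integer $N$ such
that the construction above can be run up to $k'=\lceil k/N\rceil$. Its last value of $K$ is
then bounded. By Lemma 1, $\|Z\|$ is bounded at scale $k'$, uniformly in $k$. Use the units
of that scale, and let $X'_k$ be the value $\cM(0,0)$ across all $k$ rows.

In each of the $N$ layers, the truncated weight of the piece $\pi_i$ of a path is at most
$O(1)-|\pi_i|$ plus three of the constants $Z$. The discarded mass has mean at most $1/2$
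and bounded variance per unit length. So, for any $c>0$, each piece of a path reaching
distance $d$ has weight at most $Z'+cd-|\pi_i|/2$, with $Z'$ tight. Since
$d\le\sum|\pi_i|$, the choice $c<1/2N$ shows that $X'_k$ is tight from above. The optimal
truncated paths in the lower bound of (\ref{tame}) have tight width, so they meet a tight
amount of discarded mass. Thus $X'_k$ is tight. It follows that $X_k$ is tight, and that it
differs from $X'_k$ by a bounded rescaling and a bounded shift.

Now take a site $\mathsf v$ in the middle third of the rows, with position in $[0,1]$. There
are of order $\sigma^\mu$ such sites. The same lower bound applies on both sides of
$\mathsf v$. So, with probability at least $1/2$, there is a path through $\mathsf v$ whose
weight, not counting $\omega_{\mathsf v}$, is at least $-C$. This event is independent of
$\omega_{\mathsf v}$. Let $\mathsf p$ be the expected number of these sites with
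$\omega_{\mathsf v}>(x+C)\sigma$. Bonferroni's inequality gives, for large $x$,
\begin{equation}\label{tail}
\PP(X_k\ge x)\ge\mathsf p/2-\mathsf p^2\ge c\,\sigma^\mu\,\PP\big(\omega>(x+C)\sigma\big).
\end{equation}

If $\PP(\omega>s)\asymp s^{-\mu}$, the right side is at least $cx^{-\mu}$. If
$\PP(\omega>s)$ is merely not $o(s^{-\mu})$, the same holds for each $x$ along a
subsequence, because consecutive values of $\sigma$ have ratio tending to one. This is
incompatible with the Tracy-Widom tail, and (b) follows. In case (c), take $x=\log k$. Any
centring that nearly achieves $\mathsf D$ is within $O(\sigma)$ of the median. The tail of
$F_k$ at $x/2$ is smaller than any power of $k$. So (\ref{tail}) gives
$\mathsf D\ge\sigma^{\mu-\mu'-o(1)}$, and Theorem 2 is proved.\fin

To summarize, a polymer in an $mk\times k$ rectangle with $m\sim k^\beta$ has Tracy-Widom
fluctuations when its weights have tails $o(s^{-\mu})$, where
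$\mu=(6\beta+10)/(3\beta+2)$, and loses them when the tails are of exactly that order. The
boundary is the one obtained by looking at the largest weight in the corridor, and it ends
at the conjectured value $5$. Just on the light side of it, single large weights dominate
the finite size corrections, as they do for the top eigenvalue in \cite{BBP}. We have not
shown that the limit law at the threshold is unique, and we have not identified the
centring. The square itself and the Flory regime below the threshold are not treated here.

\begin{thebibliography}{99}
\bibitem{TW} C. A. Tracy and H. Widom, Commun. Math. Phys. {\bf 159}, 151 (1994).
\bibitem{Joh} K. Johansson, Commun. Math. Phys. {\bf 209}, 437 (2000).
\bibitem{BBP} G. Biroli, J.-P. Bouchaud and M. Potters, {\em On the top eigenvalue of
heavy-tailed random matrices}, arXiv:cond-mat/0609070.
\bibitem{LY} J. O. Lee and J. Yin, Duke Math. J. {\bf 163}, 117 (2014).
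\bibitem{Zhang} Y.-C. Zhang, Physica A {\bf 170}, 1 (1990).
\bibitem{BM} T. Bodineau and J. B. Martin, Electron. Commun. Probab. {\bf 10}, 105 (2005).
\bibitem{BS} J. Baik and T. M. Suidan, Int. Math. Res. Not. {\bf 2005}, 325.
\bibitem{MZ} S. McKeown and X. Zhang, arXiv:2509.25059.
\bibitem{HM} B. Hambly and J. B. Martin, Probab. Theory Relat. Fields {\bf 137}, 227 (2007).
\bibitem{DeyZ} P. S. Dey and N. Zygouras, Ann. Probab. {\bf 44}, 4006 (2016).
\bibitem{DZ} D. Dauvergne and L. Zhang, arXiv:2412.13032, version of December 22, 2026;
see Remark 1.6 for the preprints mentioned.
\bibitem{Sieg} D. Siegmund, Adv. Appl. Probab. {\bf 11}, 701 (1979).
\bibitem{H2} A. Hammond, Proc. London Math. Soc. {\bf 120}, 370 (2020).
\bibitem{GH} S. Ganguly and M. Hegde, arXiv:2007.03594.
\bibitem{OY2} N. O'Connell and M. Yor, Electron. Commun. Probab. {\bf 7}, 1 (2002).
\bibitem{CH} I. Corwin and A. Hammond, Invent. Math. {\bf 195}, 441 (2014).
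\bibitem{DOV} D. Dauvergne, J. Ortmann and B. Vir\'ag, {\em The directed landscape},
arXiv:1812.00309, version of June 2020.
\bibitem{LR} M. Ledoux and B. Rider, Electron. J. Probab. {\bf 15}, 1319 (2010).
\bibitem{DV} D. Dauvergne and B. Vir\'ag, Ann. Probab. {\bf 49}, 1738 (2021).
\bibitem{H1} A. Hammond, {\em Brownian regularity for the Airy line ensemble, and
multi-polymer watermelons in Brownian last passage percolation}, Mem. Amer. Math. Soc.
{\bf 277} (2022).
\bibitem{OY1} N. O'Connell and M. Yor, Stochastic Process. Appl. {\bf 96}, 285 (2001).
\bibitem{Sak} A. I. Sakhanenko, Siberian Math. J. {\bf 47}, 1113 (2006).
\bibitem{BDF} A. Borodin, P. Diaconis and J. Fulman, Bull. Amer. Math. Soc. {\bf 47}, 639
(2010).
\bibitem{Ehr} A. Ehrhard, Math. Scand. {\bf 53}, 281 (1983).
\end{thebibliography}

\end{document}
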